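# A Dichotomy for the Number of Aggregates in Optimal Control of a Class of Nonlinear Stochastic Graphon Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When linear quadratic subsystems are coupled through a graphon of rank $d$, each optimal control needs only the local state and $d$ eigenstates. We determine which nonlinear subsystems share this property in the following class. The subsystems are identical and fully actuated, with additive nondegenerate noise and smooth Lipschitz drift and output. They are coupled in a finite-horizon cost through a piecewise analytic graphon of finite rank.

Call a subsystem *reducible* if its predicted output, under optimal control in isolation, is affine in its state. For reducible subsystems in $\mathbb R^n$, $nd$ linear aggregates suffice for every network size $N$. For every other subsystem, and almost all node labels and coupling weights, exact optimality requires $N/2-O(1)$ aggregates, even if arbitrary continuous functions of the current network state are allowed. In the graphon limit, with positive weights and a generic reference signal, no finite family of population averages suffices for such a subsystem. Each Lipschitz law built on such averages then has, for some initial condition, a loss per subsystem that does not vanish as $N\to\infty$.

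## I. Introduction

Large populations of oscillators, loads or vehicles are often controlled by broadcasting a few global quantities, which each unit combines with its own state. For linear quadratic (LQ) problems this architecture can be exactly optimal. Arabneydi and Mahajan showed this for mean-field coupling [2]. Gao and Caines [1] showed that, for a graphon of rank $d$, it suffices to broadcast the projections of the state onto the $d$ eigenfunctions. Gao and Mahajan [3] treated finite networks with vector states and noise.

The natural question is how far this structure extends beyond the LQ case. Lasry, Lions and Seeger [4] give algebraic conditions under which deterministic mean field games reduce to finitely many moments. Approximate reductions are available through distributed controls [5] and Fourier truncation [6]. These works give sufficient conditions or upper bounds. We know of no characterization of the subsystems that admit an exact reduction, and of no lower bound on the number of aggregates for the others.

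This paper gives both for the stochastic systems of Section II. Theorem 1 is a rigidity result for one subsystem: if its optimal responses to time-varying prices span a finite-dimensional space at each time, then its predicted output is affine. Theorem 2 deduces a dichotomy for finite networks. For almost all labels and weights, the number of continuous aggregates needed is either at most $nd$ or at least $N/2-O(1)$. Corollary 1 adds coupling in the dynamics, for quadratic costs. Theorem 3 shows that the obstruction persists in the graphon limit, for population averages, positive weights and generic references.

### Notation

We write $|\cdot|$ for Euclidean norms, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2$ in time. The constant $C$ may change between lines. For $v\in\mathbb R^j$ and $\theta=(\theta^1,\dots,\theta^j)$, put $\theta[v]=\sum_\ell v^\ell\theta^\ell$.

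## II. System Model

### A. Nonlinear Subsystems

Subsystem $i$ has state $x^i\in\mathbb R^n$, output $h(x^i)\in\mathbb R^p$ and dynamics
$$dx^i_s=\big(b(x^i_s)+u^i_s\big)ds+dw^i_s,\qquad s\in[0,T],\tag{1}$$
where the $w^i$ are independent standard Brownian motions. Any positive noise level reduces to this one by scaling. The local running and terminal costs are $q$ and $g$.

**Assumption 1.** The functions $b,h,q,g$ are smooth. The derivatives of $b,h$ of each order at least one, and of $q,g$ of each order at least two, are bounded. For some $c>0$, both $q-\frac c2|h|^2$ and $g$ are bounded below.

### B. Graphon Coupling

**Assumption 2.** The graphon is $\mathbf A(\gamma,\gamma')=\sum_{\ell=1}^d\lambda_\ell f_\ell(\gamma)f_\ell(\gamma')$, with $\lambda_\ell\ne0$ and orthonormal $f_\ell$. Up to finitely many points, $[0,1]$ is a union of $P$ disjoint open intervals. On each of them, $f=(f_1,\dots,f_d)$ is bounded, real analytic and not identically zero.

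This includes the uniform graphon, step graphons without isolated blocks, and the sinusoidal graphon of [1]. Subsystem $i$ has a label $\gamma_i$ in one of the intervals.

**Assumption 3.** Each interval contains at least $2d$ labels, counted with multiplicity.

## III. Optimal Control Problem

### A. Control Objective

Let $\bar y^\ell_s=\frac1N\sum_if_\ell(\gamma_i)h(x^i_s)$. Given weights $m\in\mathbb R^d$ and a reference $r\in C([0,T];\mathbb R^{dp})$, the cost is
$$J=\mathbb E\Big[\int_0^T\Big(\sum_i\big(\tfrac12|u^i_s|^2+q(x^i_s)\big)+\frac N2\sum_\ell m_\ell|\bar y^\ell_s-r^\ell_s|^2\Big)ds+\sum_ig(x^i_T)\Big].\tag{2}$$
Put $W_{ij}=\frac1N\sum_\ell m_\ell f_\ell(\gamma_i)f_\ell(\gamma_j)$. We call $(\gamma,m)$ *admissible* if $cI+W$ is positive definite. The running cost is then bounded below. The weights may have either sign.

### B. Existence and Uniqueness of Optimal Solutions

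Consider a system $dX=(B(X)+u)ds+dw$ started at $X_t=x$, with cost
$$\mathbb E\Big[\int_t^T\big(\tfrac12|u_s|^2+U(s,X_s)\big)ds+V(X_T)\Big].$$
Controls have finite expected energy and are taken in the weak formulation. Call the data *regular* if:

- $B$ is smooth, with bounded derivatives of each order at least one;
- $U$ and $V$ are bounded below;
- $U$ and $V$ are finite linear combinations, with coefficients continuous in $s$, of smooth functions of $x$ with at most quadratic growth and polynomially bounded derivatives.

With $X$ uncontrolled, define
$$F(t,x)=\mathbb E_{t,x}\exp\Big(-\int_t^TU(s,X_s)ds-V(X_T)\Big).\tag{3}$$
We use the classical logarithmic transformation.

**Proposition 1 ([7], [8]).** For regular data, $F$ is a positive $C^{1,2}$ solution of $\partial_tF+\frac12\Delta F+B\cdot\nabla F=UF$. The unique optimal control is $u=\nabla\log F$. The optimal path law has density $e^{-\int U-V}/F(t,x)$ with respect to the uncontrolled law.

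This applies to (1)–(2), whose optimal feedback we denote by $u^{*i}(t,x)$. It also applies to a single subsystem that is paid a continuous price $\theta$ for its output. More generally, for $\theta\in L^2([t,T];\mathbb R^p)$ let
$$Z_\theta(t,x)=\mathbb E_{t,x}\exp\Big(\int_t^T\big(\theta_s\cdot h-q\big)(X_s)ds-g(X_T)\Big),\qquad dX=b(X)ds+dw.$$

**Lemma 1.**

(a) For regular data, $F$ is smooth in $x$, and its $x$-derivatives are continuous in $(t,x)$. Suppose the coefficients of $U,V$ are continuous in $(s,\omega)$ and holomorphic in a finite-dimensional parameter $\omega$, near a real point where the data are regular. Then $F$ and its $x$-derivatives are holomorphic in $\omega$ near that point.

(b) $Z_\theta$ is smooth in $x$ and entire in complex $\theta$, and
$$|Z_\theta(t,x)|\le C\exp\big(C(1+|x|)\|\theta\|+C\|\theta\|^2\big).$$

*Proof.* See Appendix A. ∎

### C. The Number of Aggregates

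**Definition 1.** For $t<T$, let $k_N(t)$ be the least $k$ for which there are a continuous map $\zeta:\mathbb R^{nN}\to\mathbb R^k$ and arbitrary maps $\pi_i$ with
$$u^{*i}(t,x)=\pi_i\big(x^i,\zeta(x)\big)\qquad\text{for all }x\text{ and }i.$$

These maps may depend on $t$, $N$ and all the data. Trivially $k_N(t)\le nN$. Some regularity of $\zeta$ is necessary, since a single measurable aggregate can encode the whole state.

## IV. Reducible Subsystems

Assumption 1 is in force throughout this section. Let $\mathbb E^0_{t,x}$ denote expectation for the isolated subsystem under its optimal control with zero price. This is a Markov process with drift $\beta=b+\nabla\log Z_0$. Define
$$\psi_\theta(t,x)=\log\frac{Z_\theta(t,x)}{Z_0(t,x)}=\log\mathbb E^0_{t,x}\exp\int_t^T\theta_s\cdot h(X_s)\,ds.\tag{4}$$
Thus $\nabla\psi_\theta$ is the change in the optimal feedback caused by the price $\theta$.

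### A. Definition and an Explicit Test

**Definition 2.** The subsystem is *reducible* if, for all $0\le t\le s\le T$, its predicted output is affine in $x$:
$$\mathbb E^0_{t,x}h(X_s)=H(s,t)x+e(s,t).$$
In that case $\mathcal O_t\subset\mathbb R^n$ denotes the span of the rows of $H(s,t)$ for $s\in[t,T]$, and $\rho_t=\dim\mathcal O_t$.

Taking $s=t$ shows that a reducible subsystem has affine $h$.

**Lemma 2.** For a reducible subsystem started at $(t,x)$,
$$h(X_s)=H(s,t)x+e(s,t)+\int_t^sH(s,\tau)\,dw_\tau.\tag{5}$$
Hence the output is Gaussian, its covariance operator $\Sigma_t$ does not depend on $x$, and
$$\psi_\theta(t,x)=\langle\theta,H(\cdot,t)x+e(\cdot,t)\rangle+\tfrac12\langle\theta,\Sigma_t\theta\rangle.\tag{6}$$

*Proof.* Let $\hat h(\tau,x)=\mathbb E^0_{\tau,x}h(X_s)$. Then $Z_0\hat h$ is the Feynman–Kac solution with potential $q$ and terminal value $hZ_0(s,\cdot)$. So $\hat h$ is $C^{1,2}$ and
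$$\partial_\tau\hat h+\tfrac12\Delta\hat h+\beta\cdot\nabla\hat h=0.\tag{7}$$
Itô's formula gives (5), and (6) follows. ∎

**Proposition 2.** Suppose $h$ is affine and injective, for example $h(x)=x$. The subsystem is reducible if and only if $b-\nabla g$ is affine and
$$\tilde q=q+b\cdot\nabla g+\tfrac12\Delta g-\tfrac12|\nabla g|^2$$
is a polynomial of degree at most two.

*Proof.* See Appendix B. ∎

By Itô's formula for $g$, this says that the substitution $u=\tilde u-\nabla g(x)$ turns the subsystem into an LQ one with state cost $\tilde q$.

### B. Rigidity of Price Responses

Let
$$D_t=\dim\operatorname{span}\{\nabla\psi_\theta(t,\cdot):\theta\in L^2([t,T];\mathbb R^p)\}.$$
Since row rank equals column rank, $D_t$ is also the dimension of the span of the functions $\theta\mapsto\partial_j\psi_\theta(t,x)$, indexed by $j$ and $x$.

**Theorem 1.** Under Assumption 1, exactly one of the following holds.

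1. The subsystem is reducible, and $D_t=\rho_t\le n$ for all $t<T$.
2. $D_t=\infty$ for all $t$ in some nonempty open interval $\mathcal T\subset(0,T)$.

*Proof.* For a reducible subsystem, $D_t=\rho_t$ by (6). It remains to prove reducibility when $D_t<\infty$ for a dense set of $t$. Fix a continuous price $\theta$ on $[0,T]$, and put $\kappa_j=\partial_z^j\psi_{z\theta}|_{z=0}$.

*Step 1: the complex zeros do not move.* Fix $t$ with $D=D_t<\infty$. The constants and all the functions $\psi_\eta(t,\cdot)$ span a space of dimension $D+1$. Choose interpolation points $x_0,\dots,x_D$ for this space, with Lagrange basis $c_0,\dots,c_D$. The $c_j$ are continuous, and
$$\psi_{z\theta}(t,x)=\sum_jc_j(x)\,\psi_{z\theta}(t,x_j),\qquad z\in\mathbb R.$$
By Lemma 1, $\chi_x(z)=Z_{z\theta}(t,x)/Z_0(t,x)$ is entire of order at most two. Differentiating in $z$ gives
$$\frac{\chi_x'}{\chi_x}=\sum_jc_j(x)\frac{\chi_{x_j}'}{\chi_{x_j}}$$
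on $\mathbb R$, and hence as an identity of meromorphic functions on $\mathbb C$. Taking residues at any $z_0$,
$$\operatorname{ord}_{z_0}\chi_x=\sum_jc_j(x)\operatorname{ord}_{z_0}\chi_{x_j}.$$
The left side is an integer and the right side is continuous in $x$. So all the $\chi_x$ have the same zeros, with the same multiplicities.

By Hadamard's factorization theorem, the quotient of any two of them is the exponential of a polynomial of degree at most two. Thus $\psi_{z\theta}(t,x)-\psi_{z\theta}(t,0)$ is such a polynomial in $z$. By continuity this holds for every $t$, and so
$$\nabla\psi_{z\theta}=z\nabla\kappa_1+\tfrac12z^2\nabla\kappa_2\qquad\text{on }[0,T]\times\mathbb R^n.\tag{8}$$

*Step 2: the variance does not depend on the state.* Subtract the equations for $\log Z_{z\theta}$ and $\log Z_0$, and integrate in time at fixed $x$:
$$\psi_{z\theta}(t,x)=\int_t^T\Big(\tfrac12\Delta\psi_{z\theta}+\beta\cdot\nabla\psi_{z\theta}+\tfrac12|\nabla\psi_{z\theta}|^2+z\theta_s\cdot h\Big)(s,x)\,ds.\tag{9}$$
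By (8), the right side is a polynomial in $z$ of degree at most four. Its $z^4$ coefficient is $\frac18\int_t^T|\nabla\kappa_2(s,x)|^2ds$.

The left side is $O(z^2)$ as $z\to\pm\infty$. The upper bound is Lemma 1(b), and the lower bound is Jensen's inequality in (4). Hence $\nabla\kappa_2\equiv0$. Comparing the $z^2$ coefficients in (9) now gives
$$\kappa_2(t,x)=\int_t^T|\nabla\kappa_1(s,x)|^2ds.$$
Therefore $|\nabla\kappa_1(t,x)|$ does not depend on $x$.

*Step 3: the mean is affine.* Fix $t$ and let $S=\nabla^2\kappa_1(t,\cdot)$. Differentiating $|\nabla\kappa_1|^2=\text{const}$ twice shows that $\dot S=-S^2$ along the flow of $\nabla\kappa_1$. This vector field is bounded, so its flow is complete in both time directions. A nonzero eigenvalue of the symmetric matrix $S$ would blow up in finite time in one of them. Hence $S=0$.

We have shown that $\kappa_1(t,x)=\int_t^T\theta_s\cdot\mathbb E^0_{t,x}h(X_s)\,ds$ is affine in $x$ for every continuous $\theta$. The predicted output is continuous in $s$, so it is affine in $x$ as well. ∎

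## V. Information Structure and Complexity

For the network problem, (3) factors as
$$F(t,x)=\tilde F(t,x)\prod_iZ_0(t,x^i),\qquad \tilde F=\mathbb E^0_{t,x}\exp\Big(-\frac N2\sum_\ell m_\ell\|\bar y^\ell-r^\ell\|^2\Big),\tag{10}$$
where the subsystems are independent under $\mathbb E^0_{t,x}$. For $i\ne j$ we therefore have $\partial u^{*i}/\partial x^j=\nabla_i\nabla_j\log\tilde F$.

### A. Lower Bounds from Mixed Hessians

**Lemma 3.** Let $I,I'$ be disjoint sets of subsystems. If the matrix $[\partial u^{*i}/\partial x^j]_{i\in I,j\in I'}$ has a nonzero minor of size $k$ at some $(t,x)$, then $k_N(t)\ge k$.

*Proof.* Vary only the $k$ coordinates that index the columns of the minor. On a small ball they are determined by $(u^{*i})_{i\in I}$, by the inverse function theorem. The states in $I$ are fixed, so these controls are determined by $\zeta$. Thus $\zeta$ is a continuous injection of a $k$-dimensional ball. By invariance of domain, its target has dimension at least $k$. ∎

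The next lemma relates mixed Hessians to price responses. It concerns coupling costs of the form
$$-\tfrac12\Big|\sum_iv_i\otimes h(x^i)-\tilde r_s\Big|^2,\qquad v_i\in\mathbb R^{d'},\quad cI-[v_i\cdot v_j]>0,\tag{11}$$
with $\tilde r$ continuous. The coupling in (2) has this form when all $m_\ell<0$, with $v_i^\ell=(|m_\ell|/N)^{1/2}f_\ell(\gamma_i)$.

**Lemma 4.** Let the coupling cost be (11), with $v_{K+i}=v_i$ for $1\le i\le K$. Fix $t<T$ and the states with index above $2K$. Write $y,y'\in\mathbb R^{nK}$ for the states of the first and second groups of $K$ subsystems. Let
$$R(y)=\dim\operatorname{span}\Big\{\big(\nabla\psi_{\theta[v_i]}(t,y^i)\big)_{i\le K}:\theta\in L^2([t,T];\mathbb R^{d'p})\Big\}.$$
Then $\Gamma(y)=\nabla_y\nabla_{y'}\log\tilde F|_{y'=y}$ has rank at least $\max R$ at some point.

*Proof.* Let $\mathcal H=L^2([t,T];\mathbb R^{d'p})$. Define independent random elements of $\mathcal H$ by
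$$a=\sum_{i\le K}v_i\otimes h(X^i),\qquad a'=\sum_{i\le K}v_i\otimes h(X^{K+i}),\qquad a''=\sum_{i>2K}v_i\otimes h(X^i)-\tilde r.$$
Then $\tilde F=\mathbb E^0e^{\|a+a'+a''\|^2/2}$. Also $\mathbb E^0_ye^{\|a\|^2/2}<\infty$. Indeed, $\|a\|^2\le c\sum_{i\le K}\|h(X^i)\|^2$ by (11), while the density in Proposition 1 of each isolated optimal law is at most $C_ye^{-c\|h(X^i)\|^2/2}$.

*A Gram representation.* Take an orthonormal basis $(e_j)$ of $\mathcal H$ and independent standard Gaussian variables $\xi_j$. Let $\xi(\eta)$ be a jointly measurable version of $\sum_j\xi_j\langle\eta,e_j\rangle$. Since $\mathbb E_\xi e^{\xi(\eta)}=e^{\|\eta\|^2/2}$, Tonelli's theorem gives
$$\tilde F(y,y')=\mathbb E_\xi\big[\Phi_y\Phi_{y'}\Phi''\big],\qquad\Phi_y=\mathbb E^0_ye^{\xi(a)},\quad\Phi''=\mathbb E^0e^{\xi(a'')}>0.$$
So $\tilde F(y,y')$ is the inner product of $\Phi_y$ and $\Phi_{y'}$ in $L^2(\Phi''d\mathbb P_\xi)$. Let $\hat\Phi_y$ be the normalized vector. In that space, Taylor expansion of the smooth symmetric function $\log\tilde F$ gives
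$$\|\hat\Phi_{y'}-\hat\Phi_y\|^2=2-\frac{2\tilde F(y,y')}{\sqrt{\tilde F(y,y)\tilde F(y',y')}}=(y'-y)^\top\Gamma(y)(y'-y)+O(|y'-y|^3).\tag{12}$$

*Null directions preserve the law of $a$.* The set where $R$ is maximal is open. Within it, choose $y_0$ at which $\operatorname{rank}\Gamma$ is maximal, so that this rank is constant near $y_0$.

Let $\delta\in\ker\Gamma(y_0)$. Projecting $\delta$ orthogonally onto $\ker\Gamma(y)$ defines a smooth vector field near $y_0$. Let $y(\tau)$ be its integral curve from $y_0$. By (12), $\tau\mapsto\hat\Phi_{y(\tau)}$ has zero derivative. Hence $\Phi_{y(\tau)}=c_\tau\Phi_{y_0}$ almost surely, for constants $c_\tau$.

Multiply by $e^{\mathrm i\xi(\eta)}$ and apply $\mathbb E_\xi$. By Fubini's theorem,
$$\mathbb E^0_{y(\tau)}e^{\|a\|^2/2+\mathrm i\langle a,\eta\rangle}=c_\tau\,\mathbb E^0_{y_0}e^{\|a\|^2/2+\mathrm i\langle a,\eta\rangle},\qquad\eta\in\mathcal H.$$
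Finite measures on $\mathcal H$ are determined by their Fourier transforms. So the laws of $a$ from $y(\tau)$ and from $y_0$ are proportional, and therefore equal.

In particular,
$$\log\mathbb E^0_{y(\tau)}e^{\langle a,\theta\rangle}=\sum_{i\le K}\psi_{\theta[v_i]}\big(t,y^i(\tau)\big)$$
is constant in $\tau$ for each $\theta$. Differentiating at $\tau=0$ shows that $\delta$ is orthogonal to the span defining $R(y_0)$. Thus $\operatorname{rank}\Gamma(y_0)\ge R(y_0)$. ∎

### B. The Dichotomy

**Theorem 2.** Let Assumptions 1–3 hold and fix the reference $r$.

(a) If the subsystem is reducible, then
$$k_N(t)\le d\rho_t\le dn$$
for all admissible $(\gamma,m)$ and all $t<T$, and linear aggregates achieve this bound. For each $t$, we have $k_N(t)=d\rho_t$ for Lebesgue almost every admissible $(\gamma,m)$.

(b) If it is not reducible, let $t$ belong to the interval $\mathcal T$ of Theorem 1. Then
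$$k_N(t)\ge\frac{N-P}2$$
for Lebesgue almost every admissible $(\gamma,m)$. If $f$ is constant on each of the $P$ intervals, the bound also holds for every admissible $(\gamma,m)$ with all $m_\ell<0$.

*Proof. Upper bound.* Let $\zeta(x)$ consist of the orthogonal projections onto $\mathcal O_t$ of the eigenstates $\frac1N\sum_if_\ell(\gamma_i)x^i$, $1\le\ell\le d$. By (5), the law of $\bar y$ in (10) depends on $x$ only through $\zeta(x)$. So $\tilde F$, and hence $\nabla\log\tilde F$, is invariant under translations by $\ker\zeta$. Therefore
$$u^{*i}=\nabla\log Z_0(t,x^i)+\nabla_i\log\tilde F(t,x)$$
is a function of $x^i$ and $\zeta(x)$.

*Lower bounds at one parameter value.* Fix the assignment of subsystems to intervals. Pair the subsystems within each interval. This gives $K\ge(N-P)/2$ pairs, with at least $d$ in each interval.

Give the two members of each pair the same label. Since the $f_\ell$ are linearly independent, these labels can be chosen so that the vectors $f(\gamma_i)$, $i\le K$, are nonzero and span $\mathbb R^d$. Take any admissible $m$ with negative entries; all sufficiently small ones are admissible. Lemma 4 then applies.

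In case (a), (6) shows that the span defining $R$ is
$$\Big\{\Big(\sum_\ell v_i^\ell o_\ell\Big)_{i\le K}:o_1,\dots,o_d\in\mathcal O_t\Big\}.$$
Its dimension is $d\rho_t$.

In case (b), the map $\theta\mapsto\theta[v_i]$ is onto for each $i$. So the functions $\theta\mapsto\partial_j\psi_{\theta[v_i]}(t,x)$, indexed by $j$ and $x$, span an infinite-dimensional space. We can therefore choose $(j_1,y^1),\dots,(j_K,y^K)$ successively so that the resulting $K$ functions of $\theta$ are linearly independent. Then $R(y)\ge K$.

In both cases we obtain a state at which a mixed Hessian minor of the required size is nonzero. When $f$ is piecewise constant, moving labels within their intervals does not change the problem, so Lemma 3 gives the last assertion of (b).

*Almost all parameter values.* The admissible $(\gamma,m)$ with the given assignment form an open set. It is connected, because $m$ can be contracted to zero within it. Keep the time, the state and the minor fixed. By Lemma 1(a), the minor is a real analytic function on this set. It is not identically zero, so its zero set is null. There are finitely many assignments, and Lemma 3 completes the proof. ∎

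For scalar LQ subsystems, part (a) shows that the $d$ eigenstates are generically a smallest possible broadcast, even among nonlinear continuous ones.

### C. Coupling in the Dynamics

Let $A_N=\frac1N[\mathbf A(\gamma_i,\gamma_j)]$ and $\mathbb A=A_N\otimes I_n$. Consider the model of [1] with uncoupled inputs, noise and a general local drift:
$$dx^i=\big(b(x^i)+\alpha(\mathbb Ax)^i+u^i\big)ds+dw^i,$$
$$J=\tfrac12\mathbb E\Big[\int_0^T\big(|u_s|^2+x_s^\top Q(\mathbb A)x_s\big)ds+x_T^\top Q_T(\mathbb A)x_T\Big].$$
Here $Q,Q_T$ are polynomials with prescribed degree bounds, the bound for $Q$ being at least two. Their constant terms $q_0,z_0>0$ are fixed. The parameters are the labels, $\alpha$, and the remaining coefficients, subject to $Q(A_N)>0$ and $Q_T(A_N)>0$.

**Corollary 1.** Let $b$ be as in Assumption 1, and let Assumptions 2–3 hold. If $b$ is affine, then $k_N(t)\le nd$ for all $t$ and all parameters. Otherwise, for each $t$ in an interval independent of $N$, we have $k_N(t)\ge(N-P)/2$ for almost all parameters.

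*Proof.* For affine $b$ this is the spectral decomposition of [1], [3]. A constant drift only adds a state-independent term to the control.

Otherwise, the subsystem with $h(x)=x$, $q=\frac{q_0}2|x|^2$ and $g=\frac{z_0}2|x|^2$ is not reducible, by Proposition 2. Take paired labels as above, $\alpha=0$, $Q_T=z_0$ and $Q(\lambda)=q_0-\varepsilon\lambda^2$ with $\varepsilon>0$ small. The coupling has the form (11), with $v_i$ equal to $\sqrt\varepsilon$ times row $i$ of $A_N$. The paired rows are nonzero because the $f(\gamma_j)$ span $\mathbb R^d$. As before, we obtain a nonzero minor of size $K$.

The parameter set for a given assignment is again open and connected. It remains to check analyticity when $\alpha$ also varies. Let $B$ be the network drift at $\alpha_0$, and put $\epsilon=\alpha-\alpha_0$. The Girsanov density between the two uncontrolled systems is
$$\exp\Big(\epsilon\int\mathbb AX\cdot dw-\frac{\epsilon^2}2\int|\mathbb AX|^2ds\Big).$$
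Since $\mathbb A$ is symmetric,
$$\int_t^T\mathbb AX\cdot dw=\tfrac12X_T^\top\mathbb AX_T-\tfrac12x^\top\mathbb Ax-\int_t^T\big(\mathbb AX\cdot B(X)+\tfrac12\operatorname{tr}\mathbb A\big)ds.$$
Apart from the factor $e^{-\epsilon x^\top\mathbb Ax/2}$, changing $\alpha$ thus changes only $U$ and $V$, polynomially in $\epsilon$. Lemma 1(a) applies. ∎

## VI. Aggregation in the Graphon Limit

The bounds above could in principle come from effects that vanish as $N\to\infty$. We now show that, for population averages, the obstruction remains in the limit. In this section all $m_\ell$ are positive, and $M=\operatorname{diag}(m)\otimes I_p$.

An *initial condition* is a time $t<T$ and a compactly supported law $\mu$ of $(\gamma,X_t)$ with $\gamma$ uniform on $[0,1]$. The state follows (1). The graphon problem is to minimize
$$\mathbb E\Big[\int_t^T\big(\tfrac12|u_s|^2+q(X_s)\big)ds+g(X_T)\Big]+\tfrac12\langle\bar y-r,M(\bar y-r)\rangle,\qquad\bar y^\ell_s=\mathbb E[f_\ell(\gamma)h(X_s)].\tag{13}$$

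On $\mathcal H=L^2([t,T];\mathbb R^{dp})$ define $\Lambda_\mu(\theta)=\int\psi_{\theta[f(\gamma)]}(t,x)\,d\mu$. By (4) and Lemma 1, this function is convex, smooth, and real analytic on finite-dimensional subspaces. Its gradient $\bar y_\mu(\theta)$ is the path $\bar y$ generated when each subsystem responds optimally to the price $\theta[f(\gamma)]$. By dominated convergence, $\bar y_\mu$ is continuous from $\mathcal H$ to $C([t,T];\mathbb R^{dp})$.

**Lemma 5.** The equation
$$\bar y_\mu(\theta)+M^{-1}\theta=r\tag{14}$$
has a unique solution $\theta\in\mathcal H$, and $r\mapsto\theta$ is a homeomorphism of $C([t,T];\mathbb R^{dp})$. The unique optimal control for (13) is
$$u_s=\nabla\log Z_{\theta[f(\gamma)]}(s,X_s).\tag{15}$$

*Proof.* Equation (14) characterizes the minimizer of the strongly convex function $\Lambda_\mu(\theta)+\frac12\langle\theta,M^{-1}\theta\rangle-\langle\theta,r\rangle$. So the solution exists, is unique, and is Lipschitz in $r$ in the norm of $\mathcal H$. The identity $\theta=M(r-\bar y_\mu(\theta))$ then gives the homeomorphism.

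The last term of (13) lies above its tangent at $\bar y_\mu(\theta)$, which equals $-\langle\theta,\bar y\rangle$ plus a constant. Replacing the term by this tangent leaves a single-subsystem problem for each $(\gamma,X_t)$. By Proposition 1, its unique solution is (15). This control produces $\bar y=\bar y_\mu(\theta)$, so it attains the lower bound. ∎

**Definition 3.** A *$k$-average law* is a pair of Borel maps $\varphi(s,\gamma,x)\in\mathbb R^k$ and $\pi(s,\gamma,x,\zeta)\in\mathbb R^n$. Both are continuous in the variables other than $\gamma$, and $\varphi$ is bounded by a polynomial in $|x|$. The law is *exact* if, from every initial condition, the optimal control satisfies
$$u_s=\pi\big(s,\gamma,X_s,\mathbb E\varphi(s,\gamma,X_s)\big)\quad\text{almost everywhere}.$$
The pair may depend on all the data, including $r$.

**Theorem 3.** Let Assumptions 1–2 hold and let all $m_\ell>0$.

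(a) If the subsystem is reducible, there is an exact $nd$-average law for every reference $r$.

(b) If it is not reducible, then for every $r$ in a dense $G_\delta$ subset of $C([0,T];\mathbb R^{dp})$ there is no exact $k$-average law for any finite $k$.

*Proof.* (a) Let $\bar x^\ell_s=\mathbb E[f_\ell(\gamma)X_s]$. By the Markov property, (6) and orthonormality of the $f_\ell$, equation (14) restricted to $[s,T]$ reads
$$(m_\ell^{-1}+\Sigma_s)\theta^\ell=r^\ell-H(\cdot,s)\bar x^\ell_s-e(\cdot,s)\int_0^1f_\ell(\gamma)\,d\gamma .$$
Since $\Sigma_s\ge0$, this determines $\theta^\ell|_{[s,T]}$ as an affine function of $\bar x^\ell_s$. Then (15) becomes
$$u_s=\nabla\log Z_0(s,X_s)+\sum_\ell f_\ell(\gamma)\int_s^TH(\tau,s)^\top\theta^\ell_\tau\,d\tau .$$
This is an exact law with $\varphi=(f_\ell(\gamma)x)_\ell$, and its coefficients are continuous in $s$.

(b) Fix $k$, and fix $t$ with $D_t=\infty$.

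*Step 1: test measures.* For an interval $I$ and a point $x$, consider $\nu=\mathbf 1_I(\gamma)d\gamma\otimes(\delta_x-\delta_0)$. The functions $\theta\mapsto\int\psi_{\theta[f(\gamma)]}(t,\cdot)\,d\nu$ span an infinite-dimensional space. Otherwise, dividing by $|I|$ and shrinking $I$ to a continuity point of $f$ with $f\ne0$ would give $D_t<\infty$.

Choose $\nu_1,\dots,\nu_{k+1}$, with points $x_1,\dots,x_{k+1}$, whose functions $\Psi_1,\dots,\Psi_{k+1}$ are linearly independent. Let $\mu_0$ be the product of Lebesgue measure and the uniform law on $\{0,x_1,\dots,x_{k+1}\}$. For small $a\in\mathbb R^{k+1}$, the measure $\mu_a=\mu_0+\sum_ja_j\nu_j$ is a valid initial law, and
$$\Lambda_{\mu_a}=\Lambda_{\mu_0}+a\cdot\Psi .$$

*Step 2: the references.* Let $j_*\ge1$ be the maximal rank of the differential $D\Psi$ on $\mathcal H$. The continuous $\theta$ at which it is attained form an open subset of $C([t,T];\mathbb R^{dp})$. This subset is nonempty because continuous functions are dense in $\mathcal H$. It is dense because a minor of $D\Psi$ is analytic along lines.

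Let $\theta(a)$ solve (14) for $\mu_a$. By Lemma 5, the references for which $D\Psi(\theta(0))$ has rank $j_*$ form an open dense set $\mathcal R_k\subset C([0,T];\mathbb R^{dp})$. Fix $r\in\mathcal R_k$.

The implicit function theorem shows that $\theta(a)$ is smooth, with
$$\partial_a\big[\Psi(\theta(a))\big]=-D\Psi\,\big(M^{-1}+\nabla^2\Lambda_{\mu_a}\big)^{-1}D\Psi^*.\tag{16}$$
This matrix is symmetric, and the middle operator is positive definite.

*Step 3: an exact law forces a linear relation.* Suppose $(\varphi,\pi)$ is an exact $k$-average law. For $s>t$, the optimal state has a positive density given $\gamma$. By (15) and continuity as $s\downarrow t$, for almost every $\gamma$ and all $x$,
$$\nabla\log Z_{\theta(a)[f(\gamma)]}(t,x)=\pi\Big(t,\gamma,x,\int\varphi(t,\cdot)\,d\mu_a\Big).$$
Hence $\Psi(\theta(a))$ depends only on $\int\varphi(t,\cdot)\,d\mu_a\in\mathbb R^k$. This affine function of $a\in\mathbb R^{k+1}$ is constant in some direction $v\ne0$. So $v$ lies in the kernel of (16) for all small $a$. By symmetry, $v\cdot\Psi(\theta(a))$ is constant near $a=0$.

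*Step 4: the relation holds for all prices.* Reorder so that $\Psi'=(\Psi_1,\dots,\Psi_{j_*})$ has independent differentials at $\theta(0)$. By the constant rank theorem, $v\cdot\Psi=\Xi(\Psi')$ near $\theta(0)$ for some function $\Xi$.

The leading $j_*\times j_*$ block of (16) is negative definite at $a=0$. So $\Psi'(\theta(a))$ covers a neighbourhood of $\Psi'(\theta(0))$, and by Step 3, $\Xi$ is constant there. Thus $v\cdot\Psi$ is constant near $\theta(0)$. By analyticity along lines it is constant on $\mathcal H$, with value $v\cdot\Psi(0)=0$. This contradicts linear independence.

By Baire's theorem, $\bigcap_k\mathcal R_k$ is the required set. ∎

**Corollary 2.** In the setting of Theorem 3(b), fix $r$ in the stated set. Let $(\varphi,\pi)$ be a $k$-average law that is Lipschitz in $(x,\zeta)$ and bounded at $(x,\zeta)=0$, uniformly in $(s,\gamma)$. Then there are an initial condition $(t,\mu)$ and $\delta>0$ with the following property. If the pairs $(\gamma_i,x^i_t)$ are independent with law $\mu$, the controls
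$$u^i_s=\pi\Big(s,\gamma_i,x^i_s,\frac1N\sum_j\varphi(s,\gamma_j,x^j_s)\Big)$$
exceed the optimal expected cost (2) on $[t,T]$ by at least $\delta N$ for all large $N$.

*Proof.* The law defines a well-posed McKean–Vlasov equation. If its control were optimal from every initial condition, uniqueness in Lemma 5 would make the law exact. So for some $(t,\mu)$ its cost is $J^*+2\delta$ with $\delta>0$, where $J^*$ is the minimum of (13).

By the standard $L^2$ propagation of chaos for Lipschitz coefficients [9], with the labels as frozen parameters, the network cost divided by $N$ tends to $J^*+2\delta$. On the other hand, applying (15) at every node produces independent subsystems and costs $NJ^*+O(1)$. ∎

## VII. Discussion

Theorem 2 is a control counterpart of the Pitman–Koopman–Darmois theorem, by which sufficient statistics of bounded dimension essentially force an exponential family [10]. The condition in Proposition 2 is of the type that Beneš found for finite-dimensional filters [11]. Related transformations to LQ form appear in [12], and nonexistence results for filters in [13].

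Several tools are classical. Mixed Hessian bounds on communication go back to Abelson [14]. The Gaussian linearization in Lemma 4 is the Hubbard–Stratonovich transformation [15], and pairing subsystems is a form of reflection positivity. Hadamard factorization is used to force Gaussianity in the proof of Cramér's decomposition theorem [16].

Two of the restrictions cannot simply be dropped.

- **Growth.** Take the uniform graphon, $b=q=g=0$, $h(x)=|x|^2$ and $m>0$, which violates Assumption 1. By rotational invariance in $\mathbb R^{nN}$, the single aggregate $\sum_i|x^i|^2$ suffices, although $h$ is not affine.
- **Averages in Theorem 3.** Let $b$ be affine, $q$ quadratic and $h(x)=x$. Conditioning on $X_T$ leaves a Gaussian bridge, so $\nabla\psi_\theta$ depends on only $2n$ linear functionals of $\theta$, whatever $g$ is. The same mechanism gives filters for non-Gaussian initial laws [17]. In the limit, $2nd$ nonlinear functionals of $\mu$ then suffice. For nonquadratic $g$, Theorems 2(b) and 3(b) still apply.

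The lower bounds concern feedback of the current state, designed for all initial conditions. They do not rule out approximations as in [6], or distributed controls tuned to one initial law as in [5]. We have not treated degenerate noise or controllers with memory. We also do not know whether the exceptional sets in Theorems 2(b) and 3(b) are empty when all weights are positive.

## VIII. Examples

*Phase oscillators.* Let $n=1$, let $b$ be constant, and take $q=g=0$, $h(x)=(\cos x,\sin x)$ and $r=0$ on the uniform graphon. For $m<0$ the cost rewards the squared modulus of the Kuramoto order parameter, so it involves only two real aggregates. Since $h$ is bounded, $c$ can be chosen as large as needed. Since $h$ is not affine, Theorem 2 gives $k_N(t)\ge\lfloor N/2\rfloor$ for every $m<0$, $N\ge2$ and $t\in\mathcal T$.

*A small nonlinearity.* Take $\mathbf A(\gamma,\gamma')=\cos2\pi(\gamma-\gamma')$ as in [1], with $N\ge4$ and $b(x)=2x+\varepsilon\sin x$, in the model of Section V-C. Two aggregates suffice when $\varepsilon=0$. For each $\varepsilon\ne0$, at least $\lfloor N/2\rfloor$ are needed for almost all parameters.

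*A reducible nonlinear subsystem.* Let $b(x)=\tanh x$, $h(x)=x$, $q=x^2/2$ and $g=\log\cosh x$. Then $b-g'=0$ and $\tilde q=(x^2+1)/2$, so the $d$ eigenstates suffice for every $N$. With $g=0$ instead, the subsystem is not reducible and Theorem 2(b) applies.

## Appendix A: Proof of Lemma 1

Let $w^*=\sup_{t\le s\le T}|w_s-w_t|$. Gronwall's inequality gives $\sup_s|X_s|\le C(1+|x|+w^*)$. Because the noise is additive, each $x$-derivative of the flow is bounded by a deterministic constant. Moreover $\mathbb Ee^{\epsilon(w^*)^2}<\infty$ for small $\epsilon>0$.

For (a), fix $\epsilon>0$. On a small complex neighbourhood of the given parameter, the real parts of $U$ and $V$ are at least $-\epsilon|x|^2-C$. Locally uniformly in $x$, each $x$-derivative of the integrand in (3) is therefore bounded by a polynomial in $w^*$ times $e^{C\epsilon(w^*)^2}$. This is integrable when $\epsilon$ is small. Dominated convergence and Morera's theorem give the claims.

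For (b), we have
$$\Big|\int_t^T\theta_s\cdot h(X_s)\,ds\Big|\le C\|\theta\|(1+|x|+w^*),$$
and $\mathbb Ee^{\lambda w^*}\le Ce^{C\lambda^2}$. Since $q$ and $g$ are bounded below, the estimate follows. The same domination permits differentiation in $x$ and $\theta$ under the expectation. ∎

## Appendix B: Proof of Proposition 2

Suppose the subsystem is reducible. Equation (7) reads
$$\partial_tH(s,t)x+\partial_te(s,t)+H(s,t)\beta(t,x)=0.$$
For $s>t$ close to $t$, the matrix $H(s,t)$ is injective. So $\beta(t,\cdot)$ is affine for $t<T$. By continuity, $\beta(T,\cdot)=b-\nabla g$ is affine too.

It follows that $\nabla(\log Z_0+g)=\beta-(b-\nabla g)$ is affine. Hence $\log Z_0+g$ is a polynomial in $x$ of degree at most two for each $t$, and so is its time derivative at $T$. By the equation for $Z_0$, that derivative equals $\tilde q$.

Conversely, suppose the two conditions hold. Let $\tilde{\mathbb E}$ refer to the linear diffusion $dX=(b-\nabla g)(X)ds+dw$. Girsanov's theorem and Itô's formula for $g(X_T)$ give
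$$e^{g(x)}Z_0(t,x)=\tilde{\mathbb E}_{t,x}\exp\Big(-\int_t^T\tilde q(X_s)\,ds\Big).$$
Here $X$ is Gaussian, with mean affine in $x$ and covariance independent of $x$. The right side is a finite Gaussian integral of the exponential of a quadratic functional. It is therefore the exponential of a polynomial in $x$ of degree at most two.

Thus $\beta(t,\cdot)$ is affine, with coefficients continuous in $t$. The isolated optimal process is a linear diffusion, and its predicted output is affine. ∎
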